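# A SHORT PROOF OF CHEN'S VARIANCE BOUND FOR HEURISTIC SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristic sampling estimates the total cost of a finite search tree from one node per stratum. Chen's main theorem on its accuracy states that, for nonnegative costs, the relative second moment of the estimate is at most a product with one factor for each layer of strata. A proof is given that comes down to expanding one square. It does not group the strata into layers, and it yields a sharper bound in which the product runs along a single chain. The same inequality gives Chen's bound for random trees, provided that the distribution of each sampled subtree cost does not depend on its weight; an example shows that some such proviso is needed. Chen's application to independent sets in a random graph with edge probability 1/2, where the proviso fails, is proved directly from unbiasedness.

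**Key words.** heuristic sampling, stratified sampling, backtrack tree, variance, potential function, random graph

**AMS subject classifications.** 68Q25, 65C05

**1. Introduction.** The cost of a backtrack search can be predicted by inspecting a small random part of its tree. Knuth [5] does this with one random path. Chen [2] divides the nodes into strata and inspects one weighted representative of each. Both estimates are unbiased, so their usefulness rests on their variance. The main general result of [2] is Theorem 12, which bounds the variance in terms of how much subtree costs differ within a stratum.

Chen reaches that theorem in two passes. A martingale and a variance recurrence first give a product over all strata. The argument is then repeated a layer at a time, to leave only one factor per layer. This second pass requires processing the strata layer by layer, observing that the draws in a layer are conditionally independent, adding their variances, and comparing the result with the square of a sum.

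Later work has mostly extended the algorithm. Vaisman and Kroese [8] and Jensen [4] analyze the related method of stochastic enumeration. Rote [7] proves unbiasedness for a large family of samplers that includes Chen's. He also reports that Knuth [6] gives a method for computing the variance of Chen's estimator; we know that work only through Rote's account. Martingales and independence across bins are likewise used for weighted ensemble sampling [1]. Closest in form to our bound is a result of Vatsa and Eiers [9] for a different estimator, whose second moment they bound by a product along one derivation, using a planting argument.

Our proof needs one pass. We multiply each term of Chen's martingale in advance by the largest loss that its stratum and the strata below it can cause. The second moment of the resulting sum never increases, and comparing its first and last values proves the theorem. No variance recurrence, reordering of strata, or independence within layers is needed.

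After describing the algorithm, we prove unbiasedness (Theorem 1), the basic inequality (Theorem 2), and Chen's theorem in strengthened form (Theorem 3). The rest of the paper, including the appendix, concerns random inputs and is not needed for these results. Chen's average-case bound [2, Thm. 14] is false if its hypothesis refers only to marginal distributions, and we prove it under the conditional hypothesis that his argument uses. His random graph theorem [2, Thm. 15] does not satisfy that hypothesis, so we give it a separate proof, which also avoids computing the variance of the number of independent sets.

**2. Problem formulation.** Let $\mathbf T$ be a finite rooted tree with a cost $f(s)$ at each node $s$. Write $\Phi(s)$ for the total cost of the subtree rooted at $s$, so that

$$\Phi(s)=f(s)+\sum_{t\text{ child of }s}\Phi(t).\tag{1}$$

The quantity to be estimated is $\varphi=\Phi(\text{root})$.

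A *stratifier* $h$ assigns to each node a *stratum* in a partially ordered set, and decreases strictly from parent to child. Let $\alpha_0=h(\text{root})$. Write $\alpha\to\beta$ if some node in stratum $\alpha$ has a child in stratum $\beta$. A *descent* from $\alpha$ is a chain $\alpha\to\beta\to\cdots$, possibly consisting of $\alpha$ alone.

Chen's bound is stated for a *layered partition* $A_0,\dots,A_r$ of the strata. The only property of such a partition that we use is that every arrow leads to a strictly later layer.

**3. Heuristic sampling.** As in [2], the algorithm HS processes the strata from the top down, in a fixed total order consistent with the partial order. It keeps a set of *waiting* nodes $t$ with positive weights $u(t)$. Initially only the root is waiting, with weight 1. Stage $\alpha$ is as follows.

1. Remove the set $R_\alpha$ of waiting nodes in stratum $\alpha$, and let $w_\alpha=\sum_{t\in R_\alpha}u(t)$.
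2. Draw a representative $s_\alpha\in R_\alpha$, choosing $t$ with probability $u(t)/w_\alpha$.
3. Make every child of $s_\alpha$ a waiting node with weight $w_\alpha$.

If $R_\alpha$ is empty, then $w_\alpha=0$, nothing is drawn, and terms involving $s_\alpha$ are read as zero. The estimate is

$$\hat\varphi=\sum_\alpha w_\alpha f(s_\alpha).\tag{2}$$

Chen's implementation stores one node per stratum and lets each newcomer compete with the current holder. The two descriptions are equivalent (see also [7, §5.2]). Indeed, if weights $u_1,\dots,u_k$ arrive with partial sums $U_1,\dots,U_k$, then the $i$th node is the last holder with probability $(u_i/U_i)\prod_{l>i}(U_{l-1}/U_l)=u_i/U_k$, and the holder's identity is not used before its stage.

In Chen's variant GS, a newcomer wins with an arbitrary probability in $(0,1)$, and the weight of the winner is divided by its probability of winning.

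**4. Analysis.** All statements concern HS unless GS is mentioned.

**4.1. Preliminaries.** The input $(\mathbf T,f,h)$ may be fixed or random. A random input takes finitely many values, all with root stratum $\alpha_0$, and is independent of the sampler's coins. In that case $\alpha\to\beta$ means that the arrow occurs for at least one value.

Let $\mathbf E^{(\alpha)}$ and $\mathbf V^{(\alpha)}$ denote mean and variance given the input and all draws before stage $\alpha$. Put

$$Y_\alpha=w_\alpha\Phi(s_\alpha),\qquad m_\alpha=\sum_{t\in R_\alpha}u(t)\Phi(t).\tag{3}$$

Step 2 of the algorithm gives $\mathbf E^{(\alpha)}Y_\alpha=m_\alpha$.

**4.2. Unbiasedness of $\hat\varphi$.** Knuth's observation [5] that every node has mean weight 1 carries over directly.

THEOREM 1. *For a fixed input with arbitrary real costs, $\mathbf E\hat\varphi=\varphi$ under both HS and GS.*

*Proof.* Let $W(t)$ be the weight of $t$ as a representative, or zero if $t$ never becomes one. A nonroot node $t$ starts with weight $W(\text{parent of }t)$. Each draw in which it takes part divides its weight by some $p$ with probability $p$, and otherwise reduces it to zero. This preserves the mean, so $\mathbf EW(t)=\mathbf EW(\text{parent of }t)=\cdots=1$. Finally, $\hat\varphi=\sum_tW(t)f(t)$. □

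**4.3. Variance of $\hat\varphi$.** The next inequality contains all the work needed for Chen's bound.

THEOREM 2. *Let the input be fixed or random, with $f\ge0$. Suppose that constants $\kappa_\alpha\ge1$ satisfy $\mathbf EY_\alpha^2\le\kappa_\alpha^2\,\mathbf Em_\alpha^2$ for every $\alpha$. Let $K_\alpha$ be the largest product of the $\kappa$'s along a descent from $\alpha$. Then*

$$\mathbf E\hat\varphi^2\le K_{\alpha_0}^2\,\mathbf E\varphi^2.\tag{4}$$

*Proof.* Put $L_\alpha=K_\alpha/\kappa_\alpha$. By definition, $1\le L_\alpha\le K_\alpha$, and $K_\beta\le L_\alpha$ whenever $\alpha\to\beta$. The nonnegative sum

$$\Psi=\sum_{\beta\text{ processed}}w_\beta f(s_\beta)+\sum_{t\text{ waiting}}K_{h(t)}\,u(t)\,\Phi(t)\tag{5}$$

starts at $K_{\alpha_0}\varphi$ and ends at $\hat\varphi$. Stage $\alpha$ removes terms totaling $K_\alpha m_\alpha$ and, by (1), inserts terms totaling at most $L_\alpha Y_\alpha$. The sum $B\ge0$ of the other terms is determined by the input and the earlier draws, so $\mathbf E(BY_\alpha)=\mathbf E(Bm_\alpha)$. Hence

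$$\begin{aligned}
\mathbf E\Psi_{\rm after}^2&\le\mathbf E(B+L_\alpha Y_\alpha)^2
=\mathbf EB^2+2L_\alpha\mathbf E(Bm_\alpha)+L_\alpha^2\,\mathbf EY_\alpha^2\\
&\le\mathbf E(B+K_\alpha m_\alpha)^2=\mathbf E\Psi_{\rm before}^2 .
\end{aligned}\tag{6}$$

Thus $\mathbf E\Psi^2$ never increases, which proves (4). □

With every $K$ replaced by 1, the sum (5) is Chen's successive approximation. For a fixed input, expanding the same square then gives $\mathbf V\hat\varphi=\sum_\alpha(\mathbf EY_\alpha^2-\mathbf Em_\alpha^2)$, which is his exact variance formula [2, Thm. 9].

**4.4. Homogeneity of strata.** For a fixed input, Chen measures the variation within stratum $\alpha$ by

$$\tilde\nu_\alpha=\max\frac{\mathbf V^{(\alpha)}\Phi(s_\alpha)}{\bigl(\mathbf E^{(\alpha)}\Phi(s_\alpha)\bigr)^2}.\tag{7}$$

The maximum is over the possible outcomes of the earlier draws, and $0/0$ is read as 0. The outer inequality below is [2, Thm. 12]. With one stratum per layer, it is [2, Thm. 11].

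THEOREM 3. *For a fixed input with $f\ge0$ and any layered partition $A_0,\dots,A_r$,*

$$\mathbf V\hat\varphi\le\Bigl(\max_D\prod_{\alpha\in D}(1+\tilde\nu_\alpha)-1\Bigr)\varphi^2\le\Bigl(\prod_{0<i\le r}\bigl(1+\max_{\alpha\in A_i}\tilde\nu_\alpha\bigr)-1\Bigr)\varphi^2,\tag{8}$$

*where $D$ ranges over the descents from $\alpha_0$.*

*Proof.* Since $w_\alpha$ is determined before the draw, (7) gives $\mathbf E^{(\alpha)}Y_\alpha^2\le(1+\tilde\nu_\alpha)m_\alpha^2$. Apply Theorem 2 with $\kappa_\alpha^2=1+\tilde\nu_\alpha$, and subtract $(\mathbf E\hat\varphi)^2=\varphi^2$. For the second inequality, note that $\tilde\nu_{\alpha_0}=0$ and that the other strata of $D$ lie in distinct layers of positive index. □

The first bound can be strictly smaller than the second for every choice of layers. Suppose that two branches use disjoint sets of strata. Let one contain a stratum with $1+\tilde\nu=4$ and the other two successive strata with $1+\tilde\nu=2$, and let all other strata have $\tilde\nu=0$. The largest product along a descent is 4, whereas every layered product is at least 8.

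We turn to random inputs. For a nonnegative random variable $\Phi_\alpha$, put $\bar\nu_\alpha=\mathbf V\Phi_\alpha/(\mathbf E\Phi_\alpha)^2$.

THEOREM 4. *Let the input be random, with $f\ge0$. Suppose that, for every $\alpha$, the value $\Phi(s_\alpha)$ is distributed as $\Phi_\alpha$ conditionally on each positive value of $w_\alpha$. Then, for any layered partition,*

$$\mathbf E\mathbf V(\hat\varphi\mid\text{input})\le\Bigl(\prod_{0\le i\le r}\bigl(1+\max_{\alpha\in A_i}\bar\nu_\alpha\bigr)-1\Bigr)(\mathbf E\varphi)^2.\tag{9}$$

*Proof.* We have $\mathbf E(m_\alpha\mid w_\alpha)=\mathbf E(Y_\alpha\mid w_\alpha)=w_\alpha\mathbf E\Phi_\alpha$. Therefore

$$\mathbf E(Y_\alpha^2\mid w_\alpha)=(1+\bar\nu_\alpha)(w_\alpha\mathbf E\Phi_\alpha)^2\le(1+\bar\nu_\alpha)\,\mathbf E(m_\alpha^2\mid w_\alpha).$$

Apply Theorem 2 with $\kappa_\alpha^2=1+\bar\nu_\alpha$, except that $\kappa_{\alpha_0}=1$ suffices because $Y_{\alpha_0}=m_{\alpha_0}$. The factor for the root comes from $\mathbf E\varphi^2=(1+\bar\nu_{\alpha_0})(\mathbf E\varphi)^2$. A descent meets each layer at most once, and the left side of (9) equals $\mathbf E\hat\varphi^2-\mathbf E\varphi^2\le\mathbf E\hat\varphi^2-(\mathbf E\varphi)^2$. □

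The statement of [2, Thm. 14] asks only that the values $\Phi(s)$ in a stratum have a common distribution. Its proof, through [2, Lemma 13], uses that distribution conditionally on the earlier sample, and this implies our hypothesis.

Equal marginals alone do not suffice. Take a root and two nodes at each of the depths 1, 2, 3, stratified by depth, with cost 1 at depth 3 and cost 0 elsewhere. With probability $1/2$, let the tree consist of two paths from the root. Otherwise, for $i=1,2$, let a fair coin choose the node at depth $i$ that is the parent of both nodes at depth $i+1$.

Here $\varphi=2$ always. Each node at depth 1 or 2 has $\Phi=0,1,2$ with probabilities $\frac14,\frac12,\frac14$, so the right side of (9) is $4\bigl((3/2)^2-1\bigr)=5$. On the first kind of tree, $\hat\varphi$ is exact. On the second kind, it is 8 with probability $1/4$ and 0 otherwise, with variance 12. The left side of (9) is therefore 6.

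**4.5. A random graph problem.** Let $G$ be a graph on $\{1,\dots,n\}$ whose edges occur independently with probability $1/2$. The backtrack tree for its independent sets [2], [10] lists each set once by adding vertices in increasing order. Thus, if $V'(I)$ consists of the vertices that exceed every member of the independent set $I$ and are adjacent to none, then the children of $I$ are the sets $I\cup\{v\}$ with $v\in V'(I)$. Take $f=1$ and $h(I)=|V'(I)|$. The mean size of the tree is

$$\mathbf E\varphi=a(n)=\sum_k\binom nk2^{-\binom k2}.\tag{10}$$

Theorem 4 does not apply, because the weights carry information about edges inside subtrees. For $n=4$, the event $w_2=2$ forces $\{2,3\}$ and $\{2,4\}$ to be nonedges, and given this event, $\Phi(s_2)=4$ has probability $5/8$ rather than $1/2$. We use Theorem 1 instead, since it holds for each graph separately.

Whether a given set $I$ is a node, and what $V'(I)$ is, depend only on vertex pairs that meet $I$. Hence, given that $I$ is a node in stratum $\alpha$, the graph on $V'(I)$ is still uniformly random. The strata of its children are then independent variables $d_0,\dots,d_{\alpha-1}$, where $d_j$ is binomial with parameters $j$ and $1/2$. For a real function $b$ on the nonnegative integers, define

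$$\Delta_b(\alpha)=1+\sum_{j<\alpha}b(d_j)-b(\alpha).\tag{11}$$

Think of $b(\alpha)$ as a budget for a node in stratum $\alpha$, and of $\Delta_b(\alpha)$ as the overrun when that node is expanded. Write $z^+=\max(z,0)$.

LEMMA 5. *For every $b$,*

$$\mathbf E\bigl(\hat\varphi-b(n)\bigr)^+\le a(n)\,\sup_\alpha\mathbf E\,\Delta_b(\alpha)^+.\tag{12}$$

*Proof.* Let $\delta(s)=1+\sum_{t\text{ child of }s}b(h(t))-b(h(s))$. For $\beta<n$, the weight $w_\beta$ is the total weight of the children placed in stratum $\beta$. The sum $\sum_\alpha w_\alpha\delta(s_\alpha)$ therefore telescopes to $\hat\varphi-b(n)$, and so

$$\bigl(\hat\varphi-b(n)\bigr)^+\le\sum_\alpha w_\alpha\,\delta(s_\alpha)^+.$$

By Theorem 1 with cost $\delta^+$, the right side has mean $\sum_s\delta(s)^+$ for each $G$. The average of this over $G$ is

$$\sum_{I,\alpha}\mathbf P(I\text{ is a node in stratum }\alpha)\,\mathbf E\,\Delta_b(\alpha)^+,$$

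and the probabilities sum to $a(n)$. □

The choice of $b$ is now a question about independent binomial variables, which is settled in the appendix.

LEMMA 6. *There is a constant $y_0>0$ such that, for each $y\ge y_0$, some function $b$ satisfies $b(\alpha)\le y\,a(\alpha)$ and $\mathbf E\,\Delta_b(\alpha)^+\le y^{-1.05}$ for all $\alpha\ge0$.*

THEOREM 7. *For the tree and stratifier of this subsection, $\mathbf E\mathbf V(\hat\varphi\mid G)=O\bigl((\mathbf E\varphi)^2\bigr)$.*

*Proof.* Let $X=\hat\varphi/a(n)$, so that $X\ge0$ and $\mathbf EX=1$. Lemmas 5 and 6 give $\mathbf E(X-y)^+\le y^{-1.05}$ for $y\ge y_0$. Hence

$$\mathbf EX^2=2\int_0^\infty\mathbf E(X-y)^+\,dy\le2y_0+2\int_{y_0}^\infty y^{-1.05}\,dy,$$

which is a finite constant independent of $n$. Finally, $\mathbf E\mathbf V(\hat\varphi\mid G)\le\mathbf E\hat\varphi^2$. □

**5. Conclusions.** For nonnegative costs, the variance bound for heuristic sampling follows from the monotonicity of one second moment. The proof shows that the variation factors of the strata need only be multiplied along chains, and layers are one way to bound such products. On random inputs, the weights and the subtree costs can be dependent enough to invalidate a bound based on marginal distributions. For independent sets in a random graph with edge probability $1/2$, the bound stated by Chen holds despite this dependence.

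**Appendix.** We prove Lemma 6. Throughout, $\lg$ is the binary logarithm.

Let $e_k=\binom mk2^{-\binom k2}$. Pascal's rule gives $a(m+1)-a(m)=\sum_k2^{-k}e_k$, and it follows that

$$a(\lfloor m/2\rfloor)\le a(m+1)-a(m)=O\Bigl(\frac{\lg m}{m}\Bigr)a(m).\tag{13}$$

The lower bound holds term by term, since $\binom{\lfloor m/2\rfloor}{k}\le2^{-k}\binom mk$. For the upper bound, use $2^{-k}\le1/m$ when $k\ge\lg m$, and $2^{-k}e_k=(k+1)e_{k+1}/(m-k)$ when $k<\lg m$.

We combine four budgets, each nondecreasing and at least 1:

$$b_1(\alpha)=2^\alpha,\qquad b_2(\alpha)=2^{3\alpha/4},\qquad b_3(\alpha)=2^{\alpha^{1/4}},\qquad b_4(\alpha)=g(\alpha)\,a(\alpha),$$

where $g(\alpha)=2-(\alpha+1)^{-1/4}$. Let $q_i(\alpha)=\mathbf P(\Delta_{b_i}(\alpha)>0)$.

LEMMA 8. *We have $q_1(\alpha)=0$ for all $\alpha$. For large $\alpha$,*

$$q_2(\alpha)\le2^{-3\alpha+o(\alpha)},\qquad q_3(\alpha)\le2^{-2\alpha+o(\alpha)},\qquad q_4(\alpha)\le\alpha\exp(-2\alpha^{1/3}).$$

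*Proof.* The claim for $q_1$ follows from $d_j\le j$.

Call $d_j$ *high* if it exceeds $\alpha-\alpha/\lg\alpha$. By comparison with $\alpha$ coin tosses, this has probability at most $2^{-\alpha}\sum_{i<\alpha/\lg\alpha}\binom\alpha i=2^{-\alpha+o(\alpha)}$. By independence and a union bound, for fixed $k$ the probability of at least $k$ high values is at most $2^{-k\alpha+o(\alpha)}$.

If at most two values are high, they are at most $\alpha-1$ and $\alpha-2$. For large $\alpha$ we then have

$$\frac{1+\sum_jb_2(d_j)}{b_2(\alpha)}\le2^{-3/4}+2^{-3/2}+o(1)<1.$$

If at most one value is high, the inequality $\alpha^{1/4}-(\alpha-z)^{1/4}\ge z\alpha^{-3/4}/4$ gives, for large $\alpha$,

$$\frac{1+\sum_jb_3(d_j)}{b_3(\alpha)}\le2^{-\alpha^{-3/4}/4}+(\alpha+1)\,2^{-\alpha^{1/4}/(4\lg\alpha)}<1,$$

because the first term is $1-\Omega(\alpha^{-3/4})$ and the second decays faster than any power of $\alpha$. This proves the claims for $q_2$ and $q_3$.

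For $q_4$, put $\tau=\lceil\alpha^{2/3}\rceil$. Hoeffding's inequality [3] states that $\mathbf P(d_j>j/2+\tau)\le\exp(-2\tau^2/j)$ for $j\ge1$. So, except with probability at most $\alpha\exp(-2\alpha^{1/3})$, every $d_j$ is at most $\lfloor(j+2\tau)/2\rfloor$. In that case both parts of (13) give

$$\begin{aligned}
1+\sum_{j<\alpha}a(d_j)&\le1+\sum_{j<\alpha}\bigl(a(j+2\tau+1)-a(j+2\tau)\bigr)\\
&\le a(\alpha+2\tau)=\bigl(1+O(\alpha^{-1/3}\lg\alpha)\bigr)a(\alpha).
\end{aligned}$$

Also, for large $\alpha$, we have $1\le g(d_j)\le g(2\alpha/3)=\bigl(1-\Omega(\alpha^{-1/4})\bigr)g(\alpha)$. Multiplying the two estimates shows that $\Delta_{b_4}(\alpha)\le0$ for large $\alpha$. □

*Proof of Lemma 6.* Write $y=2x^{15}$ with $x$ large, and take

$$b=\min\bigl(b_1,\;x^2b_2,\;x^{14}b_3,\;x^{15}b_4\bigr).\tag{14}$$

Then $b\le y\,a$. Since $b$ is nondecreasing and at least 1, we always have $\Delta_b(\alpha)\le\alpha\,b(\alpha)$.

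Suppose that the minimum at $\alpha$ is attained by the $i$th entry, $\lambda b_i$. Since $\lambda\ge1$ and $b\le\lambda b_i$ everywhere, $\Delta_b(\alpha)\le\lambda\Delta_{b_i}(\alpha)$. Therefore

$$\mathbf E\,\Delta_b(\alpha)^+\le\alpha\,b(\alpha)\,q_i(\alpha).\tag{15}$$

This is zero if $i=1$. In the other cases, compare the $i$th entry of (14) with the one before it.

- If $i=2$, then $2^\alpha\ge x^8$. Since $b(\alpha)\le2^\alpha$, the bound (15) is at most $2^{-2\alpha+o(\alpha)}\le x^{-16+o(1)}$.
- If $i=3$, then $2^\alpha\ge x^{16}$. In the same way, (15) is at most $2^{-\alpha+o(\alpha)}\le x^{-16+o(1)}$.
- If $i=4$, then $b_3(\alpha)\ge x$, so $b(\alpha)\le b_3(\alpha)^{15}$. For large $\alpha$, (15) is at most $\alpha^2b_3(\alpha)^{15}\exp(-2\alpha^{1/3})\le b_3(\alpha)^{-16}\le x^{-16}$.

In each of these cases, $\alpha$ is bounded below by a quantity that tends to infinity with $x$, so the estimates are uniform in $\alpha$. Thus $\sup_\alpha\mathbf E\,\Delta_b(\alpha)^+\le y^{-16/15+o(1)}$, and $16/15>1.05$. □

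**REFERENCES**

[1] D. ARISTOFF, *An ergodic theorem for the weighted ensemble method*, arXiv:1906.00856, 2019.

[2] P. C. CHEN, *Heuristic sampling: A method for predicting the performance of tree searching programs*, SIAM J. Comput., 21 (1992), pp. 295–315.

[3] W. HOEFFDING, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[4] A. JENSEN, *Stochastic enumeration with importance sampling*, arXiv:1902.01698, 2019.

[5] D. E. KNUTH, *Estimating the efficiency of backtrack programs*, Math. Comp., 29 (1975), pp. 121–136.

[6] D. E. KNUTH, *The Art of Computer Programming*, §7.2.2.9, Algorithm C and Theorem V, as cited in [7, §§5.2 and 5.6].

[7] G. ROTE, *Estimating the number of nodes and paths in a DAG by following a random path*, arXiv:2610.38586, 2026.

[8] R. VAISMAN AND D. P. KROESE, *Stochastic enumeration method for counting trees*, Methodol. Comput. Appl. Probab., 19 (2017), pp. 31–73.

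[9] A. VATSA AND W. EIERS, *A simple unbiased estimator for #CFG and #DNNF*, arXiv:2612.23540, 2026.

[10] H. S. WILF, *Some examples of combinatorial averaging*, Amer. Math. Monthly, 92 (1985), pp. 250–261.
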